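# A short proof of a corrected convergence theorem for split equality equilibrium and fixed point problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Alakoya, Taiwo and Gibali (2024) state a strong convergence theorem for a shrinking projection method for split equality generalised mixed equilibrium and fixed point problems. We show that the theorem is false as stated, even in Hilbert spaces, and give a short proof of a corrected version. The spaces are smooth and 2-uniformly convex, the equilibrium data are monotone, the mappings are uniformly Lipschitz and uniformly quasi-$\phi$-asymptotically nonexpansive, and the solution set is nonempty and bounded. Under these assumptions and the original parameter conditions, the published method converges strongly to a solution exactly when its iterates exist and are bounded. If its two cuts are merged into one, with a suitable common tolerance, the method always converges strongly to the generalized projection of the starting point onto the solution set. One inequality yields both statements.

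**Keywords.** Split equality problem, equilibrium problem, fixed point problem, shrinking projection method, counterexample.

**2020 Mathematics Subject Classification.** 47H09; 47J05; 47J25.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. Given $f:E\times E\to\mathbb R$, $P:E\to E^*$ and a proper convex function $\varphi:E\to\mathbb R\cup\{+\infty\}$, the *Generalised Mixed Equilibrium Problem* asks for $x\in\operatorname{dom}\varphi$ such that
$$f(x,y)+\langle y-x,Px\rangle+\varphi(y)-\varphi(x)\ge0\quad\text{for all }y\in E.\tag{1.1}$$
We write $GMEP(f,P,\varphi)$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$. The case $P=0$, $\varphi=0$ is the equilibrium problem of Blum and Oettli [5], and the case $f=0$, $P=0$ is convex minimisation.

Moudafi [15] extended the split feasibility problem of Censor and Elfving [6] to the *Split Equality Problem*, in which two constrained unknowns are coupled by a linear equation. We study the following version.

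**Definition 1.1.** Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators, let $(f_j,P_j,\varphi_j)$ be equilibrium data on $E_j$ for $j=1,2$, and let $T_i:E_1\to E_1$, $S_i:E_2\to E_2$ for $i\ge1$. The solution set $\Omega$ consists of the pairs $(x,y)$ with
$$x\in GMEP(f_1,P_1,\varphi_1)\cap\bigcap_iF(T_i),\qquad y\in GMEP(f_2,P_2,\varphi_2)\cap\bigcap_iF(S_i),\qquad Ax=By.$$

Ma *et al.* [12], Karahan [11] and Ma *et al.* [13] treated problems of this kind for nonexpansive mappings, using semi-compactness to obtain strong convergence. Drawing on Chidume *et al.* [8], Mewomo *et al.* [14] proposed a method that shrinks one set $C_n\subset E_1$ and another set $Q_n\subset E_2$. Their Theorem 3.1 asserts strong convergence to a point of $\Omega$ without compactness.

Step 2 of that proof passes from an inequality between two sums to inequalities between the corresponding summands, in order to obtain $\Omega\subset C_n\times Q_n$. This inference is invalid, and the theorem itself fails. In Example 5.1 the set $C_3$ is empty. In Example 5.2 all iterates exist, but $\|x_n\|\to\infty$. **The published statement therefore has no proof.**

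**Questions.** 1. When does the published method converge?
2. Can a small change restore the conclusion, with no additional hypothesis and with a short proof?

Theorem 3.3 answers both questions under Assumption 3.1, which the hypotheses of [14] imply. Part (a) characterises convergence of the unchanged method. Part (b) proves the full conclusion for the method with one joint cut.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [18]. The closest convergence arguments in Banach spaces are those of Takahashi and Zembayashi [19], Chang *et al.* [7], Anh and Hieu [2] and, recently, Uba [20]. Our Cauchy sequence argument is the usual one from this literature. Product space formulations go back to Pierra [16], and the three alternatives in part (a) parallel those of Bauschke and Combettes [4] for Haugazeau-type methods.

The simplification lies in the single estimate (3.2), which controls the linear equation, every fixed point constraint and both equilibrium problems at once. To obtain it, we replace the uniform convexity inequality with a gauge function, used in [7, 14, 20], by an exact identity for Bregman distances (cf. Banerjee *et al.* [3]). The proof needs no weak limits of iterates, no Kadec–Klee argument, no uniform continuity of the duality map and no convexity of fixed point sets. No lemma of [14] is assumed, and we know of no earlier correction of its theorem.

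## 2. Preliminaries

In this section $E$ is smooth, strictly convex and reflexive. Its normalized duality map is defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts [9]: $J:E\to E^*$ is a norm-to-weak\* continuous bijection, and $2J$ and $2J^{-1}$ are the Gâteaux derivatives of the squared norms of $E$ and $E^*$. Hence the Lyapunov functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is jointly norm continuous. It satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,\tag{2.1}$$
and expanding the terms gives
$$\phi(p,z)-\phi(p,u)-\phi(u,z)=2\langle p-u,Ju-Jz\rangle.\tag{2.2}$$

Let $D\subset E$ be nonempty, closed and convex. The continuous, coercive, strictly convex function $\phi(\cdot,x)$ has a unique minimiser $\Pi_Dx$ on $D$, called the *generalized projection* of $x$ (Alber [1]). By (2.2), the first-order optimality condition reads
$$\phi(p,\Pi_Dx)\le\phi(p,x)-\phi(\Pi_Dx,x)\qquad(p\in D).\tag{2.3}$$

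If $E$ is 2-uniformly convex, then $\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^2$ for some $c>0$ (Xu [21]). In particular, $J^{-1}$ is Lipschitz.

**Definition 2.1.** A mapping $T:E\to E$ is

1. *closed* if its graph is closed;
2. *uniformly Lipschitz* if the powers $T^n$, $n\ge1$, have a common Lipschitz constant;
3. *quasi-$\phi$-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$, $x\in E$.

A family $\{T_i\}$ with a common fixed point is *uniformly quasi-$\phi$-asymptotically nonexpansive* with sequence $\{l_n\}$ if $1\le l_n\to1$ and $\phi(p,T_i^nx)\le l_n\phi(p,x)$ for all $i,n\geq 1$, $x\in E$ and $p\in\bigcap_jF(T_j)$.

The next three lemmas are known in substance. We include their proofs.

**Lemma 2.2.** *Let $J^{-1}$ be $\frac1c$-Lipschitz. For $p,x\in E$ and $\eta\in E^*$,*
$$\phi\big(p,J^{-1}(Jx+\eta)\big)\le\phi(p,x)+2\langle x-p,\eta\rangle+\tfrac1c\|\eta\|^2,\tag{2.4}$$
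$$c\|p-x\|^2\le\phi(p,x).\tag{2.5}$$
*If $\{a_i\}\subset E$ is bounded, $\alpha_i\ge0$, $\sum_i\alpha_i=1$ and $Jz=\sum_i\alpha_iJa_i$, then*
$$\phi(p,z)+\sum_i\alpha_i\phi(z,a_i)=\sum_i\alpha_i\phi(p,a_i).\tag{2.6}$$

*Proof.* The function $t\mapsto\|p\|^2-2\langle p,Jx+t\eta\rangle+\|Jx+t\eta\|^2$ has derivative
$$2\langle J^{-1}(Jx+t\eta)-p,\eta\rangle\le2\langle x-p,\eta\rangle+\tfrac{2t}{c}\|\eta\|^2\qquad(t\geq 0).$$
Integration over $[0,1]$ gives (2.4). Taking $\eta=cJ(p-x)$ and using $\phi\ge0$ gives (2.5). Finally, (2.2) gives $\phi(p,a_i)-\phi(p,z)-\phi(z,a_i)=2\langle p-z,Jz-Ja_i\rangle$, and the weighted sum of the right-hand sides is zero. □

**Assumption 2.3.** The function $\varphi$ is proper, convex and lower semicontinuous, $P$ is continuous and monotone, and for all $x,y,z\in E$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
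- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, $g(x,y):=f(x,y)+\langle y-x,Px\rangle$ also satisfies (A1)–(A4).

**Lemma 2.4** (Minty's argument; cf. [5]). *Let $\psi$ be proper and convex. If $g(y,u)+\psi(u)\le\psi(y)$ for all $y\in\operatorname{dom}\psi$, then $u\in\operatorname{dom}\psi$ and $g(u,y)+\psi(y)\ge\psi(u)$ for all $y$.*

*Proof.* Clearly $\psi(u)<\infty$. For $y\in\operatorname{dom}\psi$ and $0<t<1$, put $y_t=u+t(y-u)$. Then
$$0=g(y_t,y_t)\le t\,g(y_t,y)+(1-t)\big(\psi(y_t)-\psi(u)\big)\le t\big[g(y_t,y)+(1-t)(\psi(y)-\psi(u))\big].$$
Divide by $t$ and apply (A3). □

**Lemma 2.5** (cf. [5, 22]). *For $z\in E$ and $r>0$ there is $u\in\operatorname{dom}\varphi$ such that*
$$g(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,Ju-Jz\rangle\ge0\qquad(y\in E).\tag{2.7}$$
*Every such $u$ satisfies*
$$g(y,u)+\varphi(u)-\varphi(y)\le\tfrac1{2r}\big[\phi(y,z)-\phi(y,u)-\phi(u,z)\big]\qquad(y\in\operatorname{dom}\varphi).\tag{2.8}$$

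*Proof.* Inequality (2.8) follows from (2.7), (A2) and (2.2).

For existence we use Fan's lemma [10]. It states that compact sets $K_y$, indexed by a nonempty subset of a Hausdorff topological vector space, have a common point if $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_jK_{y_j}$ for every finite set of indices. Put
$$\psi=\varphi+\tfrac1{2r}\phi(\cdot,z),\qquad K_y=\{u:g(y,u)+\psi(u)\le\psi(y)\}\quad(y\in\operatorname{dom}\varphi).$$
Each $K_y$ is closed and convex. It is bounded, since $g(y,\cdot)+\varphi$ has a continuous affine minorant and $\phi(\cdot,z)$ grows quadratically. Thus $K_y$ is weakly compact.

Suppose that a convex combination $u$ of $y_1,\dots,y_m$ lies in no $K_{y_j}$. Then (A2) gives $g(u,y_j)+\psi(y_j)<\psi(u)$ for each $j$. Averaging yields $\psi(u)<\psi(u)$, which is absurd. So some $u$ lies in every $K_y$. By Lemma 2.4, $u$ minimises $g(u,\cdot)+\varphi+\frac1{2r}\phi(\cdot,z)$, and (2.7) is the first-order condition for this minimum. □

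## 3. Main Results

**Assumption 3.1.**

- **(H1)** $E_1,E_2$ are smooth, 2-uniformly convex real Banach spaces, and $c>0$ is such that $J_1^{-1}$ and $J_2^{-1}$ are $\frac1c$-Lipschitz. The space $E_3$ is any real Banach space, with possibly multivalued duality map $J_3$. The operators $A,B$ are bounded and linear.
- **(H2)** Both triples $(f_j,P_j,\varphi_j)$ satisfy Assumption 2.3.
- **(H3)** Each $T_i$ and each $S_i$ is uniformly Lipschitz. The two families are uniformly quasi-$\phi$-asymptotically nonexpansive, with sequences $\{l_n\}$ and $\{k_n\}$ respectively.
- **(H4)** $\rho>0$, $\rho(\|A\|^2+\|B\|^2)<2c$, and $r_n,\lambda_n\ge a>0$. The weights satisfy $\alpha_{n,i}\ge0$, $\sum_{i\ge0}\alpha_{n,i}=1$ and $\liminf_n\alpha_{n,i}>0$ for each $i\ge1$.
- **(H5)** $\Omega$ is nonempty and bounded.

Give $X=E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. Then $X$ is smooth, strictly convex and reflexive. Its duality map $J=(J_1,J_2)$ has a $\frac1c$-Lipschitz inverse, and its Lyapunov functional is the sum of those of the factors. Write
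$$G(x,y)=Ax-By,\qquad \mathbf T_i(x,y)=(T_ix,S_iy),\qquad\mu_n=\max\{l_n,k_n\},$$
so that $G^*e=(A^*e,-B^*e)$. The iterates are denoted by $\mathbf x_n=(x_n,y_n)$, $\mathbf s_n=(s_n,t_n)$, $\mathbf z_n=(z_n,w_n)$ and $\mathbf u_n=(u_n,v_n)$.

**Algorithm 3.2.** Choose $\mathbf x_1\in X$ and put $D_1=X$. Given $\mathbf x_n$, pick $e_n\in J_3(G\mathbf x_n)$ and set
$$\mathbf s_n=J^{-1}(J\mathbf x_n-\rho G^*e_n),\qquad \mathbf z_n=J^{-1}\Big(\alpha_{n,0}J\mathbf x_n+\sum_{i\ge1}\alpha_{n,i}J\mathbf T_i^n\mathbf s_n\Big).$$
Let $u_n$ solve (2.7) for $(f_1,P_1,\varphi_1)$ with $z=z_n$, $r=r_n$. Let $v_n$ solve (2.7) for $(f_2,P_2,\varphi_2)$ with $z=w_n$, $r=\lambda_n$. Put $\mathbf x_{n+1}=\Pi_{D_{n+1}}\mathbf x_1$, where one of the following rules is used throughout.

*Rule I (separate cuts).* $D_{n+1}=C_{n+1}\times Q_{n+1}$, where $C_1=E_1$, $Q_1=E_2$ and
$$C_{n+1}=\{s\in C_n:\phi(s,u_n)\le\phi(s,x_n)+\delta_n\},\qquad\delta_n=(l_n-1)\sup_{(p,q)\in\Omega}\phi(p,x_n),$$
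$$Q_{n+1}=\{t\in Q_n:\phi(t,v_n)\le\phi(t,y_n)+\beta_n\},\qquad\beta_n=(k_n-1)\sup_{(p,q)\in\Omega}\phi(q,y_n).$$

*Rule II (joint cut).*
$$D_{n+1}=\{\mathbf w\in D_n:\phi(\mathbf w,\mathbf u_n)\le\phi(\mathbf w,\mathbf x_n)+\theta_n\},\qquad\theta_n=(\mu_n-1)\sup_{\mathbf p\in\Omega}\phi(\mathbf p,\mathbf x_n).$$

Under Rule I we have $\mathbf x_{n+1}=(\Pi_{C_{n+1}}x_1,\Pi_{Q_{n+1}}y_1)$, so this is the method of [14]. If $l_n=k_n$ and $\Omega$ is a product, the inequality in Rule II is exactly the sum of the two inequalities in Rule I.

**Theorem 3.3.** *Let Assumption 3.1 hold.*

*(a) Under Rule I, exactly one of the following occurs:*

- *(i) some $C_n$ or $Q_n$ is empty, and the method stops;*
- *(ii) all iterates exist and $\|\mathbf x_n\|\to\infty$;*
- *(iii) all iterates exist and $\mathbf x_n$ converges strongly to a point of $\Omega$.*

*If all iterates exist, then (iii) holds if and only if $\bigcap_nC_n$ and $\bigcap_nQ_n$ are both nonempty.*

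*(b) Under Rule II, all iterates exist and $\mathbf x_n$ converges strongly to $\Pi_\Omega\mathbf x_1$, the unique minimiser of $\phi(\cdot,\mathbf x_1)$ on $\Omega$.*

*Proof.* There are four steps, of which the first three apply to both rules.

**Step 1: The basic estimate.** Fix $\mathbf p\in\Omega$ and put $\kappa=\rho\big(2-\rho(\|A\|^2+\|B\|^2)/c\big)>0$. Apply (2.4) with $\eta=-\rho G^*e_n$. Since $G\mathbf p=0$ and $\langle G\mathbf x_n,e_n\rangle=\|e_n\|^2=\|G\mathbf x_n\|^2$, we get $\phi(\mathbf p,\mathbf s_n)\le\phi(\mathbf p,\mathbf x_n)-\kappa\|G\mathbf x_n\|^2$. By (H3) and $\mu_n\ge1$,
$$\phi(\mathbf p,\mathbf T_i^n\mathbf s_n)\le\mu_n\phi(\mathbf p,\mathbf x_n)-\kappa\|G\mathbf x_n\|^2\qquad(i\ge1).\tag{3.1}$$
In particular, the points $\mathbf T_i^n\mathbf s_n$ are bounded in $i$. So $\mathbf z_n$ exists, and $\mathbf u_n$ exists by Lemma 2.5.

The left side of (2.8) is nonnegative when $y$ solves (1.1). Applying this in each factor gives $\phi(\mathbf p,\mathbf u_n)+\phi(\mathbf u_n,\mathbf z_n)\le\phi(\mathbf p,\mathbf z_n)$. Expand $\phi(\mathbf p,\mathbf z_n)$ by (2.6), discard the term $-\alpha_{n,0}\phi(\mathbf z_n,\mathbf x_n)$, and insert (3.1). The result is
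$$\phi(\mathbf u_n,\mathbf z_n)+\sum_{i\ge1}\alpha_{n,i}\Big[\phi(\mathbf z_n,\mathbf T_i^n\mathbf s_n)+\kappa\|G\mathbf x_n\|^2\Big]\le\mu_n\phi(\mathbf p,\mathbf x_n)-\phi(\mathbf p,\mathbf u_n).\tag{3.2}$$

**Step 2: If all iterates exist and are bounded, then $\mathbf x_n$ and $\mathbf u_n$ converge to a common limit.** The difference $\phi(\cdot,u)-\phi(\cdot,x)$ is continuous and affine, so the nested sets $D_n$ are closed and convex. For $m\ge n$ we have $\mathbf x_m\in D_n$, and (2.5) and (2.3) give
$$c\|\mathbf x_m-\mathbf x_n\|^2\le\phi(\mathbf x_m,\mathbf x_n)\le\phi(\mathbf x_m,\mathbf x_1)-\phi(\mathbf x_n,\mathbf x_1).\tag{3.3}$$
Thus $\phi(\mathbf x_n,\mathbf x_1)$ is nondecreasing. Being bounded, it converges. So $\{\mathbf x_n\}$ is Cauchy, with a limit $\mathbf x^*=(x^*,y^*)$.

Put $\varepsilon_n=\delta_n+\beta_n$ under Rule I and $\varepsilon_n=\theta_n$ under Rule II. Then $\varepsilon_n\to0$, since $\mu_n\to1$ and both $\Omega$ and $\{\mathbf x_n\}$ are bounded. From $\mathbf x_{n+1}\in D_{n+1}$ we obtain
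$$c\|\mathbf x_{n+1}-\mathbf u_n\|^2\le\phi(\mathbf x_{n+1},\mathbf u_n)\le\phi(\mathbf x_{n+1},\mathbf x_n)+\varepsilon_n\to0.$$
Hence $\mathbf u_n\to\mathbf x^*$.

**Step 3: The limit in Step 2 belongs to $\Omega$.** The right side of (3.2) tends to zero, and every term on its left is nonnegative. By (2.5) and (H4),
$$\mathbf z_n\to\mathbf x^*,\qquad\mathbf T_i^n\mathbf s_n\to\mathbf x^*\ \text{ for each } i,\qquad G\mathbf x_n\to0.$$
Thus $Ax^*=By^*$. Also $\|\mathbf s_n-\mathbf x_n\|\le\frac\rho c\|G\|\,\|G\mathbf x_n\|\to0$, so $\mathbf s_n\to\mathbf x^*$.

The powers of $\mathbf T_i$ share a Lipschitz constant, so $\mathbf T_i^n\mathbf x^*-\mathbf T_i^n\mathbf s_n\to0$. Therefore $\mathbf T_i^n\mathbf x^*\to\mathbf x^*$, and continuity gives $\mathbf T_i\mathbf x^*=\lim_n\mathbf T_i^{n+1}\mathbf x^*=\mathbf x^*$.

Finally, take $(u,z,r)=(u_n,z_n,r_n)$ in (2.8). The right side tends to zero because $u_n,z_n\to x^*$ and $r_n\ge a$. By lower semicontinuity, $g_1(y,x^*)+\varphi_1(x^*)\le\varphi_1(y)$ for all $y\in\operatorname{dom}\varphi_1$. Lemma 2.4 gives $x^*\in GMEP(f_1,P_1,\varphi_1)$. The same argument applies to $y^*$, so $\mathbf x^*\in\Omega$.

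**Step 4: Conclusion.** (a) Suppose that all iterates exist. By (3.3), $\phi(\mathbf x_n,\mathbf x_1)$ either tends to infinity or is bounded. By (2.1) and Steps 2–3, these cases give (ii) and (iii) respectively. A point $\mathbf w\in\bigcap_nD_n$ forces the bounded case, since $\phi(\mathbf x_n,\mathbf x_1)\le\phi(\mathbf w,\mathbf x_1)$. Conversely, in case (iii) the limit lies in every $D_n$.

(b) By (3.2), every $\mathbf p\in\Omega$ satisfies $\phi(\mathbf p,\mathbf u_n)\le\phi(\mathbf p,\mathbf x_n)+\theta_n$. By induction $\Omega\subset D_n$, so all iterates exist. Now (2.3) gives
$$\phi(\mathbf x_n,\mathbf x_1)+\phi(\mathbf p,\mathbf x_n)\le\phi(\mathbf p,\mathbf x_1)\qquad(\mathbf p\in\Omega).$$
Hence $\{\mathbf x_n\}$ is bounded, and $\mathbf x_n\to\mathbf x^*\in\Omega$ by Steps 2–3. Passing to the limit in the last inequality and using (2.5) shows that $\mathbf x^*$ is the unique minimiser. □

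**Corollary 3.4.** *Assume (H1), (H2), (H4) and $\Omega\ne\emptyset$, and let every $T_i$ and $S_i$ be closed and quasi-$\phi$-nonexpansive. In Algorithm 3.2, replace $\mathbf T_i^n$ by $\mathbf T_i$ and set $\delta_n=\beta_n=\theta_n=0$. Then both parts of Theorem 3.3 hold.*

*Proof.* Repeat the proof with $\mu_n=1$. Boundedness of $\Omega$ was used only for the tolerances. In Step 3 we now have $\mathbf s_n\to\mathbf x^*$ and $\mathbf T_i\mathbf s_n\to\mathbf x^*$, so closedness gives $\mathbf T_i\mathbf x^*=\mathbf x^*$. □

**Remark 3.5.** Assumption 3.1 is weaker than the hypotheses of [14, Theorem 3.1] in the following respects.

1. Smoothness replaces uniform smoothness.
2. The upper bound on $\rho$ is doubled. Our $c$ is the constant $c_2$ used there for both spaces.
3. The condition $\liminf_n\alpha_{n,i}>0$ replaces $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$.
4. $\Omega$ need not be a product set.

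## 4. Applications

Throughout this section, (H1) and (H4) hold, and Algorithm 3.2 is run with Rule II in the form given in Corollary 3.4.

### 4.1. Split equality convex minimisation problem

**Theorem 4.1.** *Let $\varphi_1,\varphi_2$ be proper, convex and lower semicontinuous, and suppose that*
$$\Gamma=\{(x,y)\in\operatorname{argmin}\varphi_1\times\operatorname{argmin}\varphi_2:Ax=By\}\ne\emptyset.$$
*With $f_j=0$, $P_j=0$ and all $T_i,S_i$ equal to the identity, $\mathbf x_n\to\Pi_\Gamma\mathbf x_1$ strongly.*

*Proof.* Here $\Omega=\Gamma$, and Corollary 3.4 applies. □

### 4.2. Split equality variational inclusion problem

Let $M$ be maximal monotone on a smooth, strictly convex, reflexive space, and let $r>0$. By Rockafellar's theorem [17], the resolvent $W_M=(J+rM)^{-1}J$ is single-valued and everywhere defined.

**Theorem 4.2.** *Let $M_i$ and $N_i$, $i\ge1$, be maximal monotone on $E_1$ and $E_2$ respectively, and suppose that*
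$$\Gamma=\{(x,y):0\in M_ix\text{ and }0\in N_iy\text{ for all }i,\ Ax=By\}\ne\emptyset.$$
*With $f_j=0$, $P_j=0$, $\varphi_j=0$, $T_i=W_{M_i}$ and $S_i=W_{N_i}$, we have $\mathbf x_n\to\Pi_\Gamma\mathbf x_1$ strongly.*

*Proof.* Let $M$ be one of these operators and $W=W_M$. Then $F(W)=M^{-1}0$ and $(Jx-JWx)/r\in M(Wx)$. Monotonicity and (2.2) show that $W$ is quasi-$\phi$-nonexpansive.

Suppose that $\xi_n\to\xi$ and $W\xi_n\to w$. For every $(b,b^*)$ in the graph of $M$,
$$\langle W\xi_n-b,\ (J\xi_n-JW\xi_n)/r-b^*\rangle\ge0.$$
Passing to the limit and using maximality gives $(J\xi-Jw)/r\in Mw$, that is, $w=W\xi$. So $W$ is closed, and Corollary 3.4 applies. □

## 5. Numerical Examples

The computations below are exact. Both examples use Rule I, with a real Hilbert space $E_1$ and the data
$$E_2=E_3=\mathbb R,\quad B=I,\quad f_j=0,\quad P_j=0,\quad\varphi_j=0,\quad S_i=0,\quad T_i=T,$$
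$$\alpha_{n,i}=2^{-i-1}\ (i\ge0),\quad r_n=\lambda_n=1,\quad0<\rho<\tfrac12,\quad x_1=0,\quad y_1=1.$$
Here $\|A\|=1$, and $T$ is linear with $\|T\|\le1$ and $F(T)=\{0\}$. We may take $c=l_n=k_n=1$, and $\Omega=\{0\}\times\{0\}$. Thus **every hypothesis of [14, Theorem 3.1] is satisfied**.

We have $\delta_n=\beta_n=0$ and $v_n=y_n/2$. So $Q_{n+1}=(-\infty,\frac34y_n]$ and $y_n=(3/4)^{n-1}$. In the first coordinate,
$$s_n=x_n-\rho A^*(Ax_n-y_n),\qquad u_n=\tfrac12(x_n+T^ns_n),\qquad C_{n+1}=\{s\in C_n:\|s-u_n\|\le\|s-x_n\|\}.$$

**Example 5.1 (the method stops).** Take $E_1=\mathbb R$, $A=I$, $Tx=x/4$ and $\rho=1/4$. Then
$$s_1=\tfrac14,\qquad u_1=\tfrac1{32},\qquad C_2=[\tfrac1{64},\infty),\qquad x_2=\tfrac1{64}.$$
The first cut has already removed the only solution. Next,
$$s_2=\tfrac{51}{256},\qquad u_2=\tfrac{115}{8192}<x_2.$$
Hence $C_3=[x_2,\infty)\cap(-\infty,\frac12(x_2+u_2)]=\emptyset$.

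One might read the published theorem as assuming that all iterates exist. The next example refutes that reading too.

**Example 5.2 (the method diverges).** Take $E_1=\ell_2$ with orthonormal basis $b_0,b_1,\dots$. Let $T$ be the shift $Tb_k=b_{k+1}$, let $Ax=\langle x,b_0\rangle$, and let $\rho\in(0,\frac12)$ be arbitrary. Put $d_n=u_n-x_n=\frac12(T^ns_n-x_n)$. The $n$th cut is
$$\langle s,d_n\rangle\ge\gamma_n:=\langle x_n,d_n\rangle+\tfrac12\|d_n\|^2.$$
Since $s_1=\rho b_0$, we have $d_1=\frac\rho2b_1$ and $C_2=\{s:\langle s,b_1\rangle\ge\rho/4\}$.

We show by induction that all iterates exist. For a nonzero finitely supported vector, let $\deg$ denote the largest index of a nonzero coordinate. Suppose that $d_1,\dots,d_n$ exist, are nonzero and finitely supported, and satisfy $1\le\deg d_1<\dots<\deg d_n$. These vectors are linearly independent. So the equations $\langle s,d_k\rangle=\gamma_k$, $k\le n$, have a common solution, and $C_{n+1}\ne\emptyset$.

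The point $x_{n+1}$ has least norm in the polyhedron $C_{n+1}$. The Karush–Kuhn–Tucker conditions, which are necessary and sufficient here, give
$$x_{n+1}=\sum_{k\le n}\nu_kd_k,\qquad\nu_k\ge0,\qquad\nu_k\big(\langle x_{n+1},d_k\rangle-\gamma_k\big)=0.$$
If $\nu_n=0$, the same conditions show that $x_{n+1}$ has least norm in $C_n$, so $x_{n+1}=x_n$. This is impossible, because $d_n\ne0$ means that $x_n$ violates the $n$th cut. Thus $\deg x_{n+1}=\deg d_n\ge1$. Since $s_{n+1}-x_{n+1}$ is a multiple of $b_0$, also $\deg s_{n+1}=\deg d_n$. Therefore $\deg d_{n+1}=\deg d_n+n+1$, which completes the induction.

For every $n\ge2$ we have $\langle x_n,b_1\rangle\ge\rho/4$. So $(x_n,y_n)$ does not converge, even weakly, to the only solution $(0,0)$. By Theorem 3.3(a), $\|x_n\|\to\infty$.

Under Rule II, both examples converge strongly to $(0,0)$ by Theorem 3.3(b).

**Remark 5.3.** When $l_n\ne k_n$, the tolerance $\theta_n$ in Rule II cannot in general be replaced by $\delta_n+\beta_n$. Keep the common data above, except for the bound on $\|T\|$. Take $E_1=\mathbb R^2$, $Ax=\langle x,b_0\rangle$, $Tb_0=8b_1$, $Tb_1=0$ and $\rho=1/4$. Then (H3) holds with $l_1=64$, $l_n=1$ for $n\ge2$, and $k_n=1$. We find $\delta_1=\beta_1=0$, whereas
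$$\|u_1\|^2+v_1^2=\tfrac54>1=\|x_1\|^2+y_1^2.$$
A joint cut with tolerance $\delta_1+\beta_1$ would therefore remove the solution.

## 6. Conclusion

Theorem 3.1 of [14] fails because a cut made in one coordinate can remove every solution. Under Assumption 3.1, the published method converges to a solution precisely when its iterates exist and stay bounded. The joint cut of Rule II guarantees both properties and gives strong convergence to $\Pi_\Omega\mathbf x_1$, with no compactness assumption. Both results follow from the estimate (3.2).
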